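# On the area of attraction of asynchronous Newton-Schulz type methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pott's asynchronous Newton-Schulz type methods solve $F(x)=0$ in $\mathbb R^n$ by updating both $x$ and an approximate inverse $X$ of the Jacobian without synchronization. They were proposed in the expectation that updating $X$ enlarges the area of attraction. We show that in the worst case it shrinks it. Suppose that $X$ is read and written by rows, that each Jacobian is evaluated at one vector, and that the delays are at most $s$. Let $\Lambda=1+\ln n+\sqrt s$, and let $\omega$ be the affine covariant Lipschitz constant of $F'$ at the root $\xi$, in the Euclidean norm. Every admissible iteration converges if $\|I-X(0)F'(\xi)\|\le c/\Lambda$ and $\omega|x(0)-\xi|\le c/\Lambda^2$. For large $n$ and $s\le\sqrt{n/\ln n}$, both bounds are sharp up to an absolute constant, even for quadratic $F$. If $X$ is never updated, the second bound can be relaxed to $c/\Lambda$. For Pott's unrestricted entrywise scheme, with $F'(\xi)=X(0)=I$, the radius of attraction has order $1/n$ for every $s\ge1$.

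**Key words:** Asynchronous iterations, Newton's method, Schulz' method, radius of convergence, variation norms.

**AMS(MOS) subject classification.** 65H10, 65J15, 65Y05.

## 1 Introduction

In [14] Pott applied Baudet's asynchronous iterations [2] to the pair of updates

$$x\leftarrow x-XF(x),\qquad X\leftarrow X\,(2I-F'(x)X).\tag{1}$$

The second one is Schulz' step [15] towards $F'(x)^{-1}$. For synchronous combinations of the two, see [9, 10]. We use the following terms.

**Definition 1.1** Let the unknowns be divided into *units*. A *schedule* prescribes, for each step $j\in\mathbb N_0$, the set of units to be updated. It also prescribes, for each argument of the iteration function and each unit, the time $\tau\in\{0,\dots,j\}$ from which the value of this unit is read. All units updated in step $j$ use the same arguments, and the others keep their values.

(i) The schedule is *admissible* if every unit is updated infinitely often and the times $\tau$ tend to infinity with $j$.

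(ii) It has *delay* $s$ if always $\tau\ge j-s$.

(iii) A step is *synchronous* if it updates all units and reads only at $\tau=j$.

Thus delay $0$ still allows updates in place, in any order. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $X_i$ the $i$-th row of $X$. The letters $c,C$ and the signs $\lesssim,\asymp$ stand for positive absolute constants. We measure nonlinearity in the affine covariant way of [6].

**Definition 1.2** Let $\omega>0$. A root $\xi$ of $F$ is *$\omega$-regular* if $F$ is differentiable on the ball $\omega|x-\xi|\le1$, the matrix $A=F'(\xi)$ is invertible, and on this ball

$$\|A^{-1}(F'(x)-F'(y))\|\le\omega|x-y|.$$

Pott proved local superlinear convergence of the asynchronous form of (1). Its competitor is the asynchronous simplified Newton method, which keeps $X=F'(x(0))^{-1}$ fixed. One of his reasons for updating $X$ was that this should give a larger area of convergence [14, §2]. We ask how large this area is, and whether the expectation is correct.

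The classical convergence proofs [2, 4, 7] use weighted maximum norms. For $x\leftarrow Rx$, all admissible schedules converge exactly if the matrix $(|R_{kl}|)$ has spectral radius below one [4]. A bound on $\|R\|$ guarantees this only at the scale $n^{-1/2}$. Pott's proof is of this kind. For fixed constants of the problem, his box [14, (28)] has sides of order at most $n^{-3}$ for $x$ and $n^{-2}$ for $X$.

Euclidean estimates under bounded delays are known for positive definite linear systems with randomly chosen updates [1, 3]. Approximate inverses are updated in place in [5], and asynchronously for least squares problems in [16]. That one sweep in place can cost a factor $\ln n$ is known from triangular truncation [11] and from Oswald's analysis of SOR [12]. We know of no earlier result that gives the order of the area of attraction for the asynchronous iteration (1).

Put

$$\ell=1+\ln n,\qquad \Lambda=\ell+\sqrt s .$$

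Our main result, Theorem 4.1, concerns updates of $X$ by rows. For $s\le\sqrt{n/\ln n}$, the worst-case radius of attraction, measured by $\omega|x(0)-\xi|$, has the exact order

$$\Lambda^{-2}\asymp\frac1{\ell^2+s}.$$

The simplified method has a radius of order at least $\Lambda^{-1}$. Neither lower bound depends on the condition of $A$ or on how rarely a unit is updated.

The square appears because asynchrony acts twice. Different rows of $X$ see the Jacobian at different points, which can enlarge its deviation from $A$ by a factor $\Lambda$. The asynchronous Schulz iteration, in turn, tolerates only residuals of order $1/\Lambda$.

## 2 Three Newton-Schulz type algorithms

**Algorithm:** In step $j$ read $\tilde x,\tilde X,\hat x,\hat X$ as the schedule prescribes. Replace the selected units of $x$ and $X$ by those of

$$\tilde x-\tilde XF(\tilde x)\qquad\text{and}\qquad \hat X\,(2I-F'(\hat x)\hat X).$$

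The components of $x$ are always units. We distinguish three variants.

- **(E)** The entries of $X$ are units, and each entry of $F'$ may be evaluated at a vector $\hat x$ of its own. This is the scheme of [14, Theorem 3.2].
- **(R)** The rows of $X$ are units, and $F'$ is evaluated at one vector $\hat x$. The components of $\hat x$ may still come from different times.
- **(S)** $X$ is never updated, and admissibility refers to $x$ only.

Variant (R) is (E) with restricted schedules, so every example of divergence for (R) is also one for (E).

Variants (R) and (S) are invariant under replacing $F$ by $\omega A^{-1}F(\xi+\cdot/\omega)$, $x$ by $\omega(x-\xi)$, and $X$ by $XA$. So is (E) if $A=I$. In convergence proofs we may therefore assume $\xi=0$, $A=I$ and $\omega=1$. With

$$R=I-X,\qquad E(x)=F'(x)-I,\qquad h(x)=F(x)-x,$$

the values proposed for $x$ and $R$ are

$$\tilde R\tilde x-(I-\tilde R)h(\tilde x)\qquad\text{and}\qquad \hat R^2+(I-\hat R)E(\hat x)(I-\hat R).\tag{2}$$

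Here $E(0)=0$, $h(0)=0$, and $E$ is $1$-Lipschitz on the unit ball. On a ball of radius $a\le1$ about $0$, the map $h$ is $a$-Lipschitz.

We will use one observation repeatedly. Suppose that from some step on, $z\leftarrow Rz$ and $R\leftarrow R^2$ are carried out synchronously. After $k$ such steps $z$ has been multiplied by $R^{2^k-1}$. Hence:

> (D) If $R$ has an eigenvalue of modulus greater than one, the iterates are unbounded for all initial $z$ outside a proper subspace.

The first part of the next statement is the classical box argument. The other two parts show that (E) leaves no room for more, which is why we then turn to (R).

**Proposition 2.1**

(i) *Let $\xi$ be $\omega$-regular. Consider (R) with $\nu=\sqrt n$, or (E) with $A=I$ and $\nu=n$. If $\|I-X(0)A\|_F\le1/12$ and $\omega|x(0)-\xi|\le1/(32\nu)$, then $(x(j),X(j))\to(\xi,A^{-1})$ for every admissible schedule.*

(ii) *For $n\ge2$ there are a quadratic $F$ with $\omega$-regular root $0$ and $A=I$, a vector with $\omega|x(0)|\le C/n$, and an admissible schedule of delay $1$, such that (E) with $X(0)=I$ gives unbounded $x(j)$.*

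(iii) *For every $\varepsilon\in(0,1)$ there are an invertible $2\times2$ matrix $A$, a matrix $X(0)$ with $\|I-X(0)A\|=\varepsilon$, and an admissible schedule of delay $0$, such that (E) for $F(x)=Ax$ gives unbounded $X(j)$.*

**Proof:** (i): Take the supremum of the norm of each unit over the times $0,\dots,J$. Let $a$ be the Euclidean norm of these suprema for $x$, and $r$ that for $R$. Every vector read has norm at most $a$, and every residual read has Frobenius norm at most $r$. In case (R) each row of $E$ has norm at most $a$, and in case (E) each entry has modulus at most $a$. By (2), the corresponding numbers for $J+1$ are at most

$$|x(0)|+r(a+a^2)+\sqrt n\,a^2\qquad\text{and}\qquad\|R(0)\|_F+r^2+(1+r)^2\nu a .$$

By induction, $a\le1/(16\nu)$ and $r\le1/4$ for all $J$.

Now replace suprema by upper limits. By admissibility, the same expressions without the initial terms bound $a$ and $r$. The first gives $a\le a/2$, so $a=0$. The second then gives $r\le r^2$, so $r=0$.

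(ii): Let $m=\lfloor n/2\rfloor$. There are signs $t_{klp}$, $1\le k,l,p\le m$, whose trilinear form has norm at most $10\sqrt m$. Indeed, for random signs and three fixed unit vectors, the form exceeds $5\sqrt m$ in modulus with probability at most $2e^{-25m/2}$. A $1/6$-net of the sphere needs at most $13^m$ points, and the norm is at most twice the maximum over such a net. After changing the signs of whole slices, at least half of the $t_{klp}$ are positive for each $k$.

For $u,z\in\mathbb R^m$ put

$$F(u,z)=(u,\ z+B(u)z),\qquad B(u)_{kl}=m^{-1/2}\sum_pt_{klp}u_p .\tag{3}$$

For odd $n$, add an equation $x_n=0$. Whenever $B$ is linear with $\|B(u)\|\le\omega|u|$, the root $0$ of such an $F$ is $\omega$-regular. This follows from

$$|B(u-u')\delta z+B(\delta u)(z-z')|\le\omega\,|(u-u',z-z')|\,|(\delta u,\delta z)| .\tag{4}$$

Here $\omega=10$ will do. Let $u_p(0)=4m^{-3/2}$ for all $p$, so that $|u(0)|=4/m$.

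Step $0$ updates $u$, which becomes $0$. Step $1$ updates $X$. For the entry $(k,l)$ of the $zz$-block of $F'$, it reads $u_p$ at time $0$ if $t_{klp}=1$, and at time $1$ otherwise. The $zz$-block of $R$ is then nonnegative with row sums at least $2$, so it has an eigenvalue $\ge2$. The $u$-rows of $R$ vanish. Continue synchronously and apply (D) with a small $z(0)$.

(iii): Take $A=\begin{pmatrix}1&a\\a&1\end{pmatrix}$ and $X(0)=(1-\varepsilon)A^{-1}$, and update only $X_{11}$. The trace of $I-XA$ becomes $2\varepsilon-\varepsilon(1-\varepsilon)/(1-a^2)$. This is below $-2$ for $a<1$ close to $1$. Continue synchronously. □

## 3 Measuring whole iteration sequences

For (R) we estimate the entire sequence of iterates at once. We need a measure of size that survives asynchronous reading and writing, and that behaves well under products of a matrix sequence with a vector sequence.

A *path* is a sequence $y(j)$, $j\in\mathbb N_0$, of numbers, vectors or matrices. We always put $y(-1)=0$, and write $\|y\|_2^2=\sum_j|y(j)|^2$. A *link* is a triple of integers $(i,a,b)$ with $1\le i\le n$ and $-1\le a<b$. A *packing* is a finite set of links in which the intervals $(a,b]$ belonging to the same $i$ are disjoint.

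For a function $D\ge0$ on links, let $N_\lambda(D)$ be the supremum of the sizes of packings on which $D>\lambda$. Let $\beta_m(D)$ be the supremum of $\min D$ over packings of $m$ links. Define

$$Q(D)^2=\int_0^\infty2\lambda N_\lambda(D)\,d\lambda=\sum_{m\ge1}\beta_m(D)^2 .$$

For a vector path $y$, let $[y]=Q(D)$ with $D(i,a,b)=|y_i(b)-y_i(a)|$. Let $\langle y\rangle$ be defined in the same way with only one index $i$ and with $D=|y(b)-y(a)|$. For a matrix path put $[R]=\sup_{|v|=1}[Rv]$, where $v$ is a constant vector. A constant path has $[v]=|v|$.

For scalar paths, $[\,\cdot\,]$ is equivalent to the norm of a real interpolation space between bounded variation and bounded sequences, studied by Pisier and Xu [13]. The splitting into logarithmically many step functions used below is a device of Rademacher-Menshov type, as in [8]. We need no results from these papers.

**Lemma 3.1**

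(i) *$Q(\sum_kD_k)\le2\sum_kQ(D_k)$. The sum of $D^2$ over any packing is at most $Q(D)^2$.*

(ii) *$[y]^2=\sum_i[y_i]^2$ and $[y]\le3\|y\|_2$. A nondecreasing change of time that fixes $-1$ increases neither $[y]$ nor $\langle y\rangle$.*

(iii) $\langle y\rangle\lesssim\sqrt\ell\,[y]$.

(iv) $[Ry]\lesssim\sqrt\ell\,[R]\,\langle y\rangle$.

**Proof:** (i): The $k$-th largest value of $D$ on a packing is at most $\beta_k$. This gives the second claim. Let $u_m(D)$ be the supremum of $\sum D$ over packings of $m$ links. It is subadditive in $D$, and $m\beta_m\le u_m\le\beta_1+\dots+\beta_m$. By Hardy's inequality, the $\ell^2$-norm of $(u_m/m)$ lies between $Q(D)$ and $2Q(D)$.

(ii): $N_\lambda$ is additive over $i$. For fixed $i$, each time is an endpoint of at most two links of a packing. Hence $N_\lambda\le2\,\#\{(i,j):|y_i(j)|>\lambda/2\}$, and $[y]^2\le8\|y\|_2^2$. A nondecreasing change of time maps disjoint intervals to disjoint or empty ones.

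(iii): Let $\beta_m$ belong to $\langle y\rangle$ and $\beta'_k$ to $[y]$. Any $m$ disjoint intervals yield a packing of $nm$ links. Discard the intervals that carry one of the $\lfloor m/2\rfloor$ largest increments of this packing. At least $m/2$ intervals remain, so

$$\frac m2\,\beta_m^2\le\sum_{m/2<k\le nm}\beta_k'^2 .$$

Now sum over $m$ and use $\sum_{k/n\le m<2k}1/m\le1+\ln(2n)$.

(iv): Assume $[R]=1$ and $0<\langle y\rangle<\infty$. The links $(i,-1,j_i)$ form a packing, so

$$\sum_i\sup_j|R_i(j)v|^2\le|v|^2 .\tag{5}$$

The increment of $Ry$ on a link is at most $D'_y+D''_y$, where

$$D'_y=|(R_i(b)-R_i(a))\,y(b)|,\qquad D''_y=|R_i(a)\,(y(b)-y(a))| .$$

Both are subadditive in $y$.

*Step functions.* Let $d=\sum_I1_Iv_I$ with disjoint intervals $I\subset\mathbb N_0$. Sorting links by the interval that contains $b$ gives $Q(D'_d)^2\le\sum_I[Rv_I]^2$.

If $D''_d>\lambda$, then some $I$ contains exactly one of $a,b$ and satisfies $\sup_j|R_i(j)v_I|>\lambda/2$. In a packing, each pair $(i,I)$ serves at most two links in this way. With (5) we obtain

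$$Q(D'_d)^2\le\sum_I|v_I|^2,\qquad Q(D''_d)^2\le8\sum_I|v_I|^2 .\tag{6}$$

*Decomposition of $y$.* For $k\in\mathbb Z$, define $y^k(j)=y^k(j-1)$ if $|y(j)-y^k(j-1)|\le2^{-k}$, and $y^k(j)=y(j)$ otherwise. Then $|y-y^k|\le2^{-k}$ at all times. The path $y^k$ has at most $n_k$ jumps, where $n_k$ is the count $N_{2^{-k}}$ belonging to $\langle y\rangle$. With $\alpha_k^2=4^{-k}n_k$ we have $\sum_k\alpha_k^2\lesssim\langle y\rangle^2$.

The difference $d^k=y^k-y^{k-1}$ has at most $2n_k$ jumps and is bounded by $3\cdot2^{-k}$. So (6) gives

$$Q(D'_{d^k})+Q(D''_{d^k})\lesssim\alpha_k .$$

Put $p=\lceil\log_2(2n)\rceil\asymp\ell$.

*The term $D'$.* Let $k_0$ be the largest $k$ with $2^{-k}\ge\sup_j|y(j)|$. Then $y^{k_0}=0$, and

$$y=\sum_{k_0<k\le k_0+p}d^k+z,\qquad \sup_j|z(j)|\le\langle y\rangle/n .$$

We have $D'_z\le n^{-1}\langle y\rangle\sum_l|R_{il}(b)-R_{il}(a)|$, so $Q(D'_z)\le2\langle y\rangle$ by (i). By (i) and the Cauchy-Schwarz inequality, $Q(D'_y)\lesssim\sqrt p\,\langle y\rangle$.

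*The term $D''$.* Fix $q\in\mathbb Z$ and let $2^{-(q+1)p}<\lambda\le2^{-qp}$. Write

$$y=y^{(q-1)p}+w+z,\qquad w=\sum_{k\in\mathcal K_q}d^k,\qquad \mathcal K_q=\{(q-1)p+1,\dots,(q+1)p+2\}.$$

Then $\sup_j|z(j)|<\lambda/4$, so $D''_z<\lambda/2$ by (5). The first summand contributes only on links that contain one of its jumps. Therefore

$$N_\lambda(D''_y)\le n\,n_{(q-1)p}+N_{\lambda/2}(D''_w).$$

Multiply by $2\lambda$ and integrate over the given range of $\lambda$. The result is at most

$$n4^{-p}\alpha_{(q-1)p}^2+4Q(D''_w)^2\lesssim\alpha_{(q-1)p}^2+p\sum_{k\in\mathcal K_q}\alpha_k^2 .$$

Each $k$ lies in at most four sets $\mathcal K_q$. Summing over $q$ gives $Q(D''_y)^2\lesssim p\langle y\rangle^2$. □

To include delays, let $\sigma=s+1$ and put

$$y^\flat(k)=y(k\sigma),\qquad \bar y(j)=y^\flat(\lfloor j/\sigma\rfloor).$$

Let $o_k(f)$ be the oscillation of a scalar path $f$ on the block $\{k\sigma,\dots,(k+1)\sigma\}$, and let $\Phi(y)^2=\sum_{i,k}o_k(y_i)^2$. Define

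$$[y]_s=[y^\flat]+\Phi(y),\qquad\langle y\rangle_s=\sqrt\ell\,\langle y^\flat\rangle+\|y-\bar y\|_2,\qquad[R]_s=\sup_{|v|=1}[Rv]_s .$$

By Lemma 3.1(i), (ii), the quantity $[\,\cdot\,]_s$ obeys the triangle inequality up to a factor $2$, and $[y]_s\lesssim\|y\|_2$. For arbitrary times $j_1,\dots,j_n$ we also have

$$|(y_i(j_i))_i|\le[y]_s,\qquad\|(R_i(j_i))_i\|\le[R]_s .\tag{7}$$

A path with $[y]_s<\infty$ converges, because all counts $N_\lambda$ for $y^\flat$ are finite and the oscillations tend to zero.

**Lemma 3.2**

(i) (Reading) *If $\tilde y_i(j)=y_i(\tau_i(j))$ with $\max(0,j-s)\le\tau_i(j)\le j$, then $[\tilde y]_s\lesssim[y]_s$.*

(ii) (Writing) *Let $y_i(j+1)=z_i(j)$ for an arbitrary set of pairs $(i,j)$, and $y_i(j+1)=y_i(j)$ otherwise. Then $[y]_s\lesssim|y(0)|+[z]_s$.*

(iii) *$\langle y\rangle_s\lesssim\Lambda[y]_s$. If $g(0)=0$ and $g$ is $\gamma$-Lipschitz on a set containing $0$ and the values of $y$, then $\langle g(y)\rangle_s\le\gamma\langle y\rangle_s$.*

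(iv) *$[Ry]_s\lesssim[R]_s\langle y\rangle_s$.*

*Parts (i) and (ii) also hold for matrix paths that are read and written by rows.*

**Proof:** (i): With $o_{-1}=0$ we have $|\tilde y_i^\flat(k)-y_i^\flat(k)|\le o_{k-1}(y_i)$ and $o_k(\tilde y_i)\le o_{k-1}(y_i)+o_k(y_i)$. Apply Lemma 3.1(ii) to $\tilde y^\flat-y^\flat$.

(ii): Subtracting a constant, assume $y(0)=0$. Fix $i$ and write $g=y_i$, $f=z_i$. Let $f^*(k)$ be the value of $f$ at the last step in $[k\sigma,(k+1)\sigma)$ that updates $i$. If there is no such step, let $f^*(k)=f^\flat(k)$. Then $|f^*(k)-f^\flat(k)|\le o_k(f)$, and $g^\flat$ is a nondecreasing time change of $f^*$. Hence $[g^\flat]\lesssim[f^\flat]+\Phi(f)$.

On block $k$, the path $g$ takes the value $g^\flat(k)$ and possibly some values of $f$ on this block. If the latter occur, $g^\flat(k+1)$ is one of them. So

$$o_k(g)\le|g^\flat(k+1)-g^\flat(k)|+o_k(f),$$

and $\Phi(g)\le[g^\flat]+\Phi(f)$ by Lemma 3.1(i). Square and sum over $i$.

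For matrix paths, apply (i) and (ii) to $Rv$.

(iii): Use Lemma 3.1(iii) and $\|y-\bar y\|_2\le\sqrt\sigma\,\Phi(y)$. The second claim is immediate from the definitions.

(iv): By (7), $[R(y-\bar y)]_s\lesssim\|R(y-\bar y)\|_2\le[R]_s\|y-\bar y\|_2$. Next, $(R\bar y)^\flat=R^\flat y^\flat$, and Lemma 3.1(iv) gives $[R^\flat y^\flat]\lesssim\sqrt\ell\,[R]_s\langle y^\flat\rangle$. It remains to bound $\Phi(R\bar y)$.

Choose $t_{ik}\in[k\sigma,(k+1)\sigma)$ maximizing $|(R_i(t)-R_i(k\sigma))y^\flat(k)|$. Define paths $S$ and $y^*$ by

$$S_i(2k)=R_i(t_{ik})-R_i(k\sigma),\qquad S(2k+1)=0,\qquad y^*(2k)=y^*(2k+1)=y^\flat(k).$$

Since $\|Sv\|_2\le\Phi(Rv)$, we have $[S]\le3[R]_s$. Also $\langle y^*\rangle\le\langle y^\flat\rangle$. Moreover,

$$o_k((R\bar y)_i)\le2|S_i(2k)y^\flat(k)|+|(R^\flat y^\flat)_i(k+1)-(R^\flat y^\flat)_i(k)| .$$

By Lemma 3.1(i), applied to the packings $\{(i,2k,2k+1)\}$ and $\{(i,k,k+1)\}$, we get $\Phi(R\bar y)\le2[Sy^*]+[R^\flat y^\flat]$. Lemma 3.1(iv) completes the proof. □

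## 4 Main results

**Theorem 4.1** *There are absolute constants $c,C,n_0>0$ with the following properties. In (i) and (ii), $\xi$ is an $\omega$-regular root of $F$, and the schedule is any admissible one of delay $s$.*

(i) *Under (R), $(x(j),X(j))\to(\xi,A^{-1})$ if*

$$\|I-X(0)A\|\le c/\Lambda\qquad\text{and}\qquad\omega|x(0)-\xi|\le c/\Lambda^2 .$$

(ii) *Under (S), $x(j)\to\xi$ if*

$$\|I-X(0)A\|\le c/\Lambda\qquad\text{and}\qquad\omega|x(0)-\xi|\le c/\Lambda .$$

(iii) *Let $n\ge n_0$, $s\le n/\ln n$ and $F(x)=x$. There are a matrix with $\|I-X(0)\|\le C/\Lambda$ and a schedule of delay $s$ such that (R) gives unbounded $x(j)$ for almost every $x(0)$.*

(iv) *Let $n\ge n_0$ and $s\le\sqrt{n/\ln n}$. There are a quadratic $F$ with $\omega$-regular root $0$, a vector with $\omega|x(0)|\le C/\Lambda^2$, and a schedule of delay $s$ such that (R) gives unbounded $x(j)$. This holds both for $X(0)=F'(x(0))^{-1}$ and for $X(0)=A^{-1}$. From the same initial values, (S) reaches the root in finitely many steps under every admissible schedule.*

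*The schedules in (iii) and (iv) are synchronous from some step on, and hence admissible.*

**Proof:** (i): Normalize as in Section 2. Given any two paths $x,R$, read from them according to the schedule and form the proposals (2). Write these according to the schedule, starting from the given initial values. Call the resulting paths $x^+,R^+$.

Suppose $[x]_s\le a\le1$ and $[R]_s\le r\le1$. By (7), all vectors read lie in the ball of radius $a$. By Lemma 3.2(i), (iii),

$$\langle\tilde x\rangle_s\lesssim\Lambda a,\qquad\langle h(\tilde x)\rangle_s\lesssim\Lambda a^2,\qquad\langle E(\hat x)v\rangle_s\lesssim\Lambda a\quad(|v|=1).$$

Lemma 3.2(iv) with the constant path $I$ gives $[E(\hat x)]_s\lesssim\Lambda a$. Parts (iii) and (iv) together give $[ST]_s\lesssim\Lambda[S]_s[T]_s$ for matrix paths. Multiplying out (2) and using Lemma 3.2(ii), we find an absolute $C_0\ge1$ such that

$$\begin{aligned}[x^+]_s&\le C_0\big(|x(0)|+\Lambda a(r+a)\big),\\ [R^+]_s&\le C_0\big(\|R(0)\|+\Lambda r^2+\Lambda a(1+\Lambda r)^2\big).\end{aligned}\tag{8}$$

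Put $\delta=1/(4C_0)$, $\eta=\delta/(16C_0)$ and $c=\eta/(2C_0)$. Choose $r=\delta/\Lambda$ and $a=\eta/\Lambda^2$. Then (8) yields

$$[x^+]_s\le a/2+C_0(\delta+\eta)a\le a,\qquad[R^+]_s\le r/2+r/4+r/4=r .$$

So the bounds are preserved by the map $(x,R)\mapsto(x^+,R^+)$.

Iterate this map, starting from the zero paths. A value at time $j+1$ depends only on values at times up to $j$. Hence the $m$-th iterate agrees with the actual iteration at all times $j<m$, and in particular the actual iteration is well defined. Each packing involves finitely many times, so by Fatou's lemma the actual iteration satisfies $[x]_s\le a$ and $[R]_s\le r$.

It therefore converges to some $(x_\infty,R_\infty)$. By admissibility, this limit is a fixed point of (2). The first equation gives $|x_\infty|\le(r+2a)|x_\infty|$, so $x_\infty=0$. The second then reads $R_\infty=R_\infty^2$. Since $\|R_\infty\|<1$, we get $R_\infty=0$.

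(ii): Now $R$ is constant, with $[R]_s=\|R(0)\|\le\delta/\Lambda$, and only the first line of (8) is needed. It preserves the bound $a=\eta/\Lambda$. Conclude as before.

*Two patterns for (iii) and (iv).* Let $m=2^k$ be large, $d=5k$, and $w=m^{-1/2}(1,\dots,1)^t\in\mathbb R^m$. We use one of two $m\times m$ matrices $H$ with $\|H\|\le1$.

- **Pattern A.** $H_{ab}=1/(\pi(a-b))$ for $a\ne b$, and $H_{aa}=0$. The norm bound is Hilbert's inequality. Put $\gamma=\pi^{-1}\ln(m/(2d))$.
- **Pattern B.** $H$ is Sylvester's Hadamard matrix divided by $\sqrt m$. Put $\gamma=\sqrt m/2$.

Let $T$ arise from $H$ by replacing the negative entries by zero. Then

$$w^tT^lw\ge\gamma^l/2\qquad(1\le l\le d).\tag{9}$$

In pattern B this holds because at least half of each row of $H$ is positive. In pattern A, restrict the sum to index chains that start at some $a>m/2$ and descend by at most $m/(2d)$ in each step.

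If $\sqrt s\le\ln n$, take pattern A with the largest $m$ such that $m^3\le n$. Otherwise take pattern B with the largest $m\le s/8$. For $n\ge n_0$ we then have $8\le\gamma\le m$ and $\gamma\asymp\Lambda$.

Put $N=md+2$. Under the assumptions of (iii) we have $N\le n$, and under those of (iv) we have $Nm+m+1\le n$. Any remaining dimensions are filled with decoupled equations $x_i=0$ and the identity block in $X(0)$.

(iii): Divide $N$ indices into layers $V_1,\dots,V_d$ of size $m$ and two single indices $p,q$. With $\varepsilon=2/\gamma$, let $K$ have the nonzero blocks

$$K_{p,V_d}=\varepsilon w^t,\qquad K_{V_l,V_{l-1}}=\varepsilon H\quad(2\le l\le d),\qquad K_{V_1,q}=\varepsilon w,\qquad K_{q,p}=\varepsilon .$$

Then $\|K\|\le\varepsilon$. Start with $R(0)=K$. We perform one *sweep*, which updates each row once and leaves $x$ alone. In it, row $a$ of $V_l$ is to see the new row $b$ of $V_{l-1}$ if $H_{ab}>0$, and the old one otherwise.

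- In pattern A, step $a$ updates row $a$ of all layers, without delay.
- In pattern B, the layers are updated in the order $V_1,\dots,V_d$, one row per step. Old rows of $V_{l-1}$ are read from the time just before that layer was begun, which needs delay at most $2m\le s$. All other reads are current.

A last step updates $p$ and $q$ together, without delay.

Let $L$ consist of the blocks $L_{p,V_d}=\varepsilon w^t$ and $L_{V_l,V_{l-1}}=\varepsilon T$. It is nilpotent. By (2), the residual $K^+$ after the sweep satisfies $K^+=LK^++(K-L)K$. Hence

$$K^+=\sum_{l\ge0}L^l(K-L)K .$$

A term of the trace is a closed walk along the cycle $p\to V_d\to\dots\to V_1\to q\to p$. It contains the moves $V_1\to q$ and $q\to p$. Neither occurs in $L$, so they are its last two moves, and the walk goes round once, starting at $p$. By (9),

$$\operatorname{tr}K^+=\varepsilon^{d+2}\,w^tT^{d-1}w\ge2^{d+1}\gamma^{-3}\ge2m^2>N .\tag{10}$$

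So $K^+$ has an eigenvalue of modulus greater than one. Continue synchronously and apply (D).

(iv): We let the asynchronous updates themselves build up the residual $K$ of (iii). Take $F(u,z)=(u,z+B(u)z)$ as in (3). Now $u=(u_0,u')\in\mathbb R\times\mathbb R^m$, and $z$ has components $z_{ia}$ with $1\le i\le N$, $1\le a\le m$. Put

$$\Pi u=H(u_0w-u'),\qquad(Pz)_i=\sum_aw_az_{ia},\qquad(B(u)z)_{ia}=(\Pi u)_a\,(K_0Pz)_i .$$

To choose the $N\times N$ matrix $K_0$, let

$$\kappa=1/(w^tTw)\le2/\gamma,\qquad g=\kappa Tw,\qquad\theta_a=w_ag_a .$$

The $\theta_a$ are nonnegative with sum $1$. We require

$$I-\prod_{a=1}^m(I-\theta_aK_0)=K .\tag{11}$$

The product equals $I-K_0+\Psi(K_0)$, where $\|\Psi(K_0)\|\le e^t-1-t\le t^2$ for $t=\|K_0\|\le1$. Since $\varepsilon\le1/4$, the map $K_0\mapsto K+\Psi(K_0)$ preserves the ball $\|K_0\|\le2\varepsilon$. Brouwer's theorem gives a solution of (11) in this ball.

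We have $\|B(u)\|\le\sqrt2\,\|K_0\|\,|u|$. By (4), the root $0$ is $\omega$-regular with $\omega=4\sqrt2/\gamma$. Start at $u(0)=\kappa(1,w)$ and $|z(0)|\le\kappa$. Then

$$\omega|x(0)|\le2\omega\kappa\le23/\gamma^2\lesssim\Lambda^{-2}.$$

Since $\Pi u(0)=0$, for both choices of $X(0)$ the $u$-rows and the $zz$-block of $R(0)$ vanish. By (2), the $u$-rows of $R$ stay zero, so an update sets a component of $u$ to $0$. The $zz$-block $Z$ of $R$ evolves by the proposals

$$\hat Z^2+(I-\hat Z)B(\hat u)(I-\hat Z),\tag{12}$$

which do not involve $z$. Under (S), $Z$ stays zero. Once only $u=0$ is read, each update then sets a component of $z$ to $0$. This proves the last assertion of (iv).

For (R) we use three phases. The vector $z$ is not updated in the first two.

*Phase 1.* For $a=1,\dots,m$, update the rows $(i,a)$, $1\le i\le N$, in one step, reading the current $X$. This step is to see $u'_b=0$ if $H_{ab}>0$, and all other components of $u$ at their initial values. Then $(\Pi\hat u)_a=g_a$.

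- In pattern A, update $u'_a$ in the same step and use no delay.
- In pattern B, update all of $u'$ in one preceding step, and read $u'_b$ at time $0$ where $H_{ab}<0$. This needs delay at most $m$.

Inductively, $Z=YP$ for an $Nm\times N$ matrix $Y$. Put $M=PY$. The rows $(\cdot,a)$ of $Z$ vanish before their update. By (12), they are replaced by

$$g_aK_0P(I-YP)=g_aK_0(I-M)P .$$

Thus $I-M$ is multiplied by $I-\theta_aK_0$. At the end of the phase, $M=K$ by (11).

*Phase 2.* Update $u_0$, so that $u=0$, and from now on read $u$ without delay. The proposal (12) becomes $\hat Z^2=\hat Y\hat MP$. Perform the sweep of (iii), treating the $m$ rows $(i,\cdot)$ together in place of row $i$. Row $i$ of $M$ is then replaced by $\hat M_i\hat M$. So $M$ undergoes exactly the sweep of (iii) and ends as $K^+$.

*Phase 3.* Continue synchronously. The matrices $Z=YP$ and $K^+=PY$ have the same nonzero eigenvalues. Since $u=0$, the iteration is $z\leftarrow Zz$, $Z\leftarrow Z^2$. By (10) and (D), it is unbounded for almost every $z(0)$. □

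We now return to the question of the introduction. Let $\rho(n,s)$ be the supremum of all $\rho<1$ with the following property. For every $F$ on $\mathbb R^n$ with an $\omega$-regular root $\xi$, every $x(0)$ with $\omega|x(0)-\xi|\le\rho$, and every admissible schedule of delay $s$, method (R) with $X(0)=F'(x(0))^{-1}$ gives $x(j)\to\xi$. Define $\rho_S(n,s)$ in the same way for (S).

**Corollary 4.2** *Let $n\ge2$. Then $\rho_S(n,s)\gtrsim1/\Lambda$ for all $s$, and*

$$\rho(n,s)\asymp\frac1{\min\{\ell^2+s,\ \sqrt n\}}\qquad\text{if }\ s\le\sqrt{n/\ln n}\ \text{ or }\ s\ge n .$$

*For the remaining $s$ the lower bound still holds, and the upper bound holds with an additional factor $\sqrt{\ln n}$. In particular, $\rho_S(n,s)/\rho(n,s)\gtrsim\Lambda$ for $s\le\sqrt{n/\ln n}$.*

**Proof:** If $\omega|x(0)-\xi|\le\rho\le1/2$, then $\|I-X(0)A\|\le2\rho$ and $\|I-X(0)A\|_F\le2\sqrt n\,\rho$. The lower bounds follow from Theorem 4.1(i), (ii) and Proposition 2.1(i).

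For the upper bounds we may assume $n\ge n_0$, since $\rho(n,s)\le1$. For $s\le\sqrt{n/\ln n}$ use Theorem 4.1(iv). Since $\rho(n,s)$ is nonincreasing in $s$, this also gives $\rho(n,s)\lesssim\sqrt{(\ln n)/n}$ for all larger $s$.

For $s\ge n$, repeat the construction of (iv) with pattern B, the largest $m=2^k$ with $2m+1\le n$, and

$$N=1,\qquad K_0=-1,\qquad\kappa=2/(w^tTw).$$

Then $\omega=\sqrt2$ will do, $\kappa\lesssim n^{-1/2}$, and $\sum_a\theta_a=2$. Phase 1 ends with $M=1-\prod_a(1+\theta_a)\le-2$. Update $u_0$ and pass directly to Phase 3. □

The loss occurs already without delays: for $s=0$ the radius of (R) has order $\ell^{-2}$, while that of (S) has order at least $\ell^{-1}$. The larger radius can be kept by running (S) until $\omega|x-\xi|\le c/\Lambda^2$, and continuing with (R) after one synchronization.

All comparisons above concern the worst case over problems and schedules. We have not determined the constants, nor removed the factor $\sqrt{\ln n}$ in the range $\sqrt{n/\ln n}<s<n$.
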